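# The price of one Gaussian label process: hybrid Dirichlet mixtures at triple junctions

Claude

*Autonomous unpublished manuscript*

**Summary.** Hybrid Dirichlet mixtures assemble each surface from pieces of $k$ canonical surfaces, chosen by thresholding one Gaussian process. We quantify what this construction loses at a triple junction, where three pieces with different values meet. A fixed number of surfaces is observed with Gaussian error at $m$ random sites, the prior does not depend on $m$, and the loss is integrated squared error. Suppose that the canonical surfaces are constant and the Gaussian process has a radially non-increasing spectral density. Then no value of $k$ and no hyperprior on the correlation gives a posterior contraction rate faster than $(\log m/m)^{1/2}$. For the squared exponential correlation, with any prior on its decay, the bound is $m^{-3/7}$. Both exponents persist, up to an arbitrarily small loss, for infinitely differentiable Gaussian canonical surfaces. The first bound is sharp for piecewise constant surfaces with $k$ values and boundaries of finite length: explicit copula priors attain it under a tempered likelihood, and within a logarithmic factor under the ordinary likelihood. With three constant canonical surfaces, one process with an arbitrary fixed covariance cannot beat $m^{-3/5}$ at almost every surface made of three equal sectors. Two processes recover these surfaces at rate $1/m$, up to a logarithmic factor.

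*Keywords*: Bayesian non-parametrics; Gaussian copula; Labelling measures; Level set priors; Lower bounds; Posterior contraction

## 1. Introduction

Many spatial data sets consist of surfaces that are smooth within regions and change abruptly between them. The hybrid Dirichlet mixture of Petrone *et al.* (2009) describes such data through $k$ canonical surfaces, or species, and a hidden label that selects one species at each site. The labels are obtained by cutting the range of a Gaussian process into $k$ intervals. One latent process thus replaces the several that are needed in the construction of Duan *et al.* (2007). Related label processes were developed by Rodríguez *et al.* (2010) and by Nguyen and Gelfand (2011), who also studied identifiability and consistency.

As Petrone *et al.* (2009), section 4.4, observed, the construction orders the labels. The same feature is familiar for Bayesian level set priors (Iglesias *et al.*, 2016), and Dunlop *et al.* (2017), remark 2.3, noted that a thresholded continuous function cannot represent a triple junction. Models with several latent fields avoid the restriction, both in geostatistics (Beucher and Renard, 2016) and in inverse problems (Reese *et al.*, 2021).

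Failure of exact representation does not settle the statistical question. The latent process can cross the unwanted labels within a very thin layer, and a hyperprior can make it rough enough to do so. Spare labels can also duplicate a species. We ask how much of the loss these devices can recover.

Upper bounds on contraction rates are available for priors on a single boundary (Li and Ghosal, 2017) and for smoothed level set priors when the truth lies in the range of the parameterization (Afkham *et al.*, 2023). Castillo (2008) gave lower bounds for Gaussian priors by comparing prior masses. Agapiou and Wang (2021) and Giordano *et al.* (2022) gave bounds for all Gaussian priors in regression, using linearity of the posterior mean. Here the prior on the surface is a discontinuous transformation of a mixture of Gaussian processes, so these results do not apply. We know of no earlier lower bound on the rate that is due to the ordering of the labels.

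Our main result is that the loss is a power of the number of sites. With constant species and the usual isotropic correlation families, the best exponent at a triple junction is $\frac12$, whatever the hyperprior and the number of labels. The squared exponential copula falls short even of this. The argument combines a winding number with a large deviation bound that is uniform over the correlation function.

Section 2 gives the model and relates contraction to prior mass. Section 3 contains the main lower bound and a prior that attains it. Section 4 treats arbitrary covariances and labels driven by two processes, and Section 5 lists what remains open. Proofs are in Appendix A.

## 2. Hybrid Dirichlet mixtures with copula labels

### 2.1. The model

Let $D=[0,1]^2$ and let $X_1,\ldots,X_m$ be independent and uniform on $D$. We observe

$$Y_i(X_l)=\theta_{0i}(X_l)+\varepsilon_{il},\qquad i=1,\ldots,n,\quad l=1,\ldots,m,$$

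where the $\theta_{0i}$ are bounded and the errors are independent $N(0,\sigma^2)$, with $\sigma$ known. We keep $n$ fixed and let $m\to\infty$.

Put $t_j=\Phi^{-1}(j/k)$ and $I_j=(t_{j-1},t_j]$. Let $L$ be a measurable centred Gaussian process with unit variance and correlation $R$. Write $q_R$ for the law of the label process defined by $\gamma(x)=j$ if $L(x)\in I_j$. The prior $\Pi$ is

$$R\sim\pi,\qquad p\mid R\sim\mathrm{DP}(\alpha q_R),\qquad \gamma_i\mid p\overset{\rm IID}{\sim}p,\qquad \theta_i(x)=\theta^*_{\gamma_i(x)}(x).$$

The species $\theta_1^*,\ldots,\theta_k^*$ are drawn from $G_0$, independently of each other and of $(R,\gamma_1,\ldots,\gamma_n)$. None of $k$, $\alpha$, $G_0$ and $\pi$ depends on $m$.

We use two consequences of the Pólya urn scheme. Given $R$, each $\gamma_i$ has law $q_R$, and the joint law of the labels dominates a fixed positive multiple of $q_R^{\otimes n}$.

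### 2.2. Contraction and prior mass

The loss is $d(\theta)=\sum_i\int_D(\theta_i-\theta_{0i})^2$, for which the parametric rate is $1/m$. For $0<\beta\le1$, let $\Pi_\beta(\cdot\mid Y)$ be the posterior computed from the likelihood raised to the power $\beta$. The ordinary posterior has $\beta=1$.

A sequence $r_m$ is a *contraction rate* if $E_0\Pi_\beta(d>M_mr_m\mid Y)\to0$ whenever $M_m\to\infty$. We call $r_m$ a *barrier* if, for every $\beta\in(0,1]$ and every $\delta_m=o(r_m)$,

$$\liminf_{m\to\infty}E_0\Pi_\beta(d\le\delta_m\mid Y)=0 .$$

No sequence of smaller order than a barrier is a contraction rate. Define the prior cost $J(\delta)=-\log\Pi(d\le\delta)$.

*Lemma 1.* Let $g(\delta)=\delta^{-s}\log^t(1/\delta)$, with $s>0$ and $t\ge0$. If $\limsup_{j\to\infty}J(2^{-j})/g(2^{-j})>0$, then $(\log^tm/m)^{1/(1+s)}$ is a barrier.

The proof applies the comparison of prior masses used by Castillo (2008) to consecutive dyadic radii.

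## 3. The cost of a triple junction

### 3.1. A lower bound for isotropic copulas

Let $R_F$ be the characteristic function of the uniform distribution on the disc $\{|\xi|\le F\}$, with $R_0=1$. Let $\mathcal M$ be the class of correlations

$$R=\int R_F\,\mathrm d\mu(F),\qquad \mu\text{ a probability measure on }[0,\infty).\tag{1}$$

These are the stationary correlations with a radially non-increasing spectral density, apart from a possible atom at zero. The class contains all scale mixtures of squared exponentials, and hence the Matérn, powered exponential and Cauchy families.

We say that $\theta_0$ has a *triple junction* at an interior point $z$ of $D$ if the following conditions hold.

(i) On a punctured disc around $z$ there is a locally Lipschitz map $\omega$ into the circle $\mathbb R/3\mathbb Z$ that winds once around $z$ and satisfies $|\nabla\omega(x)|\le C/|x-z|$. It gives $x$ the *colour* $b(x)=b\in\{1,2,3\}$ when $\omega(x)\in[b-1,b)$.

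(ii) There are distinct numbers $a_1,a_2,a_3$ such that $\theta_0(x)-a_{b(x)}\to0$ as $x\to z$ outside a null set.

For example, take three $C^1$ arcs that leave $z$ in different directions. If they separate three continuous surfaces with different values at $z$, then $z$ is a triple junction.

*Theorem 1.* Suppose that $\theta_{01}$ has a triple junction. Let $k$ be arbitrary and let $\pi$ be any hyperprior on $\mathcal M$.

(a) If $G_0$ is supported on constant surfaces, then $J(\delta)\ge c\,\delta^{-1}\log(1/\delta)$ for some $c>0$ and all small $\delta$. Consequently $(\log m/m)^{1/2}$ is a barrier.

(b) If, in addition, $\pi$ is supported on $\{\exp(-\phi|x|^2):\phi\ge0\}$, then $J(\delta)\ge c\,\delta^{-4/3}$ for small $\delta$, and $m^{-3/7}$ is a barrier.

(c) If instead $G_0$ is a Gaussian process with infinitely differentiable paths on $D$, then $m^{-1/2-\epsilon}$ is a barrier for every $\epsilon>0$. For $\pi$ as in part (b), so is $m^{-3/7-\epsilon}$.

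Part (c) covers the planar version of the specification in section 4.2 of Petrone *et al.* (2009), with a fixed base measure and any prior on the decay parameter of the labels.

The reason for the bound is as follows. A circuit around the junction visits three values cyclically, whereas the labels are arranged on a line. On each circuit, therefore, $L$ either makes an error or skips a label over a short distance. Spare labels can move the skip but cannot remove it. A loss of $\delta$ requires a skip on each of about $1/\delta$ circuits. Unless the fine scale variance of $L$ is $O\{1/\log(1/\delta)\}$, the process makes too many errors inside the regions. At that variance, each skip adds about $\log(1/\delta)$ to the prior cost.

### 3.2. A copula that attains the bound

For $F\in\{2,4,8,\ldots\}$, put $v_F=c_0/\log F$, where $c_0>0$ is a sufficiently small constant depending only on $k$. Let $R^{(F)}\in\mathcal M$ have spectral mass $1-v_F$ at zero, together with the spectral density

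$$\frac{v_F}{4\pi}F^{-1/2}|\xi|^{-3/2}\,\mathbf 1\{|\xi|\le F\}.\tag{2}$$

A prior on $F$ then defines a hyperprior $\pi$.

*Theorem 2.* Suppose that $\theta_{01},\ldots,\theta_{0n}$ take exactly $k$ values between them, each on a set of positive area. For each $i$, suppose that the points within distance $t$ of a point where $\theta_{0i}$ has a different value occupy area $O(t)$. Let $G_0$ select a constant surface with a positive continuous density.

(a) If $\pi(F)=1/F$ and $0<\beta<1$, then $(\log m/m)^{1/2}$ is a contraction rate.

(b) If $\pi(F)\propto\exp(-F\log^6F)$, $\beta=1$ and $\theta_{01}$ has a triple junction, then $m^{-1/2}\log^{23}m$ is a contraction rate.

Thus theorem 1, part (a), is exact for tempered posteriors, including its logarithm. Its power of $m$ is exact for the ordinary posterior. We have not tried to reduce the exponent 23. Comparison with theorem 1, part (b), shows that the spectrum (2) improves polynomially on every squared exponential copula for these surfaces.

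Part (a) needs only a prior mass bound, as is usual for tempered posteriors (Bhattacharya *et al.*, 2019). For part (b), we show that labelling errors are clustered enough to be detected by a small family of tests.

## 4. Alternative label process models

In this section $n=1$ and $k=3$. Fix distinct $a_1,a_2,a_3$. For $z\in[\frac14,\frac34]^2$ and $\vartheta\in[0,2\pi)$, the *three-sector surface* $\theta_{z,\vartheta}$ equals $a_b$ where

$$\arg(x-z)-\vartheta\in[2\pi(b-1)/3,\,2\pi b/3)\pmod{2\pi}.$$

### 4.1. One process with arbitrary covariance

An unrestricted covariance can be tailored to one particular surface. It cannot be tailored to a set of three-sector surfaces of positive measure.

*Theorem 3.* Let $G_0$ be supported on constant surfaces. Let $L$ be any measurable centred Gaussian process on $D$ with unit variance, with no hyperprior on its correlation. For almost every $(z,\vartheta)$, the sequence $m^{-3/5}$ is a barrier at $\theta_{z,\vartheta}$.

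Neither stationarity nor continuity of $L$ is assumed.

### 4.2. Two processes

Let $L_1$ and $L_2$ be independent centred Gaussian processes with covariance $\exp(-|x-x'|^2)$. Set $\gamma(x)=j$ if the argument of $(L_1(x),L_2(x))$ lies in $[2\pi(j-1)/3,2\pi j/3)$. This is a pluri-Gaussian rule of the kind reviewed by Beucher and Renard (2016), and it retains uniform marginals.

*Proposition 1.* Use this labelling measure, and let $G_0$ select a constant uniformly from an interval that contains $a_1,a_2,a_3$ in its interior. Then the ordinary posterior contracts at rate $m^{-1}\log^9m$ at every $\theta_{z,\vartheta}$.

With the same kernel and the same $G_0$, one process has the barrier $m^{-3/7}$ for every $k$.

## 5. Final remarks

For constant species and correlations in $\mathcal M$, tuning a single label process can raise the exponent at a triple junction to $\frac12$ and no further. On three-sector surfaces, a second process restores a nearly parametric rate.

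Our posterior lower bounds concern fixed priors and exclude faster contraction along a subsequence of sample sizes. They do not cover rough canonical surfaces or priors that change with $m$. We have not shown that the exponents $\frac37$ and $\frac35$ are attained. The exact logarithmic factor for the ordinary posterior is also open.

## Appendix A: Proofs

Positive constants $c$ and $C$ may change from line to line. They never depend on $\delta$, $\rho$, $m$ or $R$. Area is denoted by $|\cdot|$, and $Z$ is standard normal. Let $w=\min(1,\min_j|I_j|)$. Let $\Delta$ be the smallest gap between the true values under consideration.

The Gaussian inequalities and the Vapnik–Chervonenkis bounds that we use can be found in Giné and Nickl (2016), chapters 2 and 3. The *weak variance* of a centred Gaussian element $G$ of a Hilbert space is $s^2=\sup_{\|g\|\le1}\mathrm{var}\langle g,G\rangle$. For a 1-Lipschitz function $\Psi$,

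$$P\{\Psi(G)-E\Psi(G)\ge t\}\le\exp\{-t^2/(2s^2)\}.\tag{3}$$

Let $H_F$ be the unit ball of the reproducing kernel Hilbert space of $R_F$. The set $H_0$ consists of constants. For $F>0$, each $h\in H_F$ has Fourier transform supported in $\{|\xi|\le F\}$, and Plancherel's identity gives

$$\int_{\mathbb R^2}h^2\le4\pi/F^2,\qquad\int_{\mathbb R^2}|\nabla h|^2\le4\pi.\tag{4}$$

Variances are linear in $R$. Under representation (1), the weak variance of a bounded linear image $\mathcal TL$ is therefore at most

$$\int\sup_{h\in H_F}\|\mathcal Th\|^2\,\mathrm d\mu(F).\tag{5}$$

### A.1. Proof of lemma 1

The claim is immediate if $J(\delta)=\infty$ for some $\delta>0$. Otherwise put $\Gamma=J(\delta)-J(2\delta)$. Let $\mathcal L$ be the likelihood ratio against the truth, and let $A$ be the mean of $\log\mathcal L$ under $\Pi(\cdot\mid d\le2\delta)$. Then

$$E_0|A|\le m\delta/\sigma^2+(2m\delta)^{1/2}/\sigma\le C(1+m\delta).$$

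Jensen's inequality gives $\int\mathcal L^\beta\,\mathrm d\Pi\ge e^{-J(2\delta)-|A|}$. Since $E_0\mathcal L^\beta\le1$, for $\Gamma>0$ we have

$$E_0\Pi_\beta(d\le\delta\mid Y)\le P_0(|A|>\Gamma/2)+e^{-\Gamma/2}\le C(1+m\delta)/\Gamma.\tag{6}$$

There is $c>0$ such that $\Gamma\ge cg(\delta)$ for infinitely many dyadic $\delta$. Otherwise, summing the increments would give $J(2^{-j})=o\{g(2^{-j})\}$.

For these $\delta$, take $m=\lfloor\epsilon g(\delta)/\delta\rfloor$. The ratio of the proposed barrier to $\delta$ tends to a positive constant, so eventually $\delta_m\le\delta$. The right-hand side of (6) is at most $C\epsilon+o(1)$, and $\epsilon>0$ is arbitrary. ∎

### A.2. Labels on an annulus

We work on $\{\frac14\le|x|\le1\}$. Colours $b(x)$ are given by a map $\omega$ that winds once and has $|\nabla\omega|\le\Lambda$, where $\Lambda\ge1$. Each colour occupies length at least $1/\Lambda$ on every concentric circle, and hence area at least $1/(2\Lambda)$.

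Fix $U\subset\{1,\ldots,k\}$ and a map $\chi:U\to\{1,2,3\}$. A point $x$ is *idle* if $\gamma(x)\notin U$. It is *wrong* if $\gamma(x)\in U$ and $\chi\{\gamma(x)\}\ne b(x)$. Define

$$\mathcal E(\delta)=\{\text{the wrong area is at most }\delta\text{ and the idle area is at most }\eta\},$$

where $\eta\le1/(16\Lambda)$ is fixed in lemma 5. For small $\delta$ this event is empty unless $\chi$ is onto. We therefore assume that it is, so that $k\ge3$. Constants in this section depend only on $k$ and $\Lambda$. Put $T=t_{k-1}+1$.

*Lemma 2.* There is $c_1\in(0,1]$ with the following property. Let $F_0>0$, $V=\mu(F_0,\infty)>0$ and $p=c_1\exp(-2T^2/V)$. If $\delta\le p/(24\Lambda)$, then $P\{\mathcal E(\delta)\}\le\exp(-cp^2F_0^2)$.

*Proof.* Choose a colour that $\chi$ assigns to neither label 1 nor label $k$, and let $S$ be its region. Choose $j\in U$ with a different colour. Take Lipschitz functions $f_1,f_2:\mathbb R\to[0,1]$ as follows. The first vanishes outside $I_j$ and equals 1 on a subinterval of $[-T,T]$. The second vanishes on $[-T+1,T-1]$ and equals 1 outside $(-T,T)$.

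Put $f=f_1+2pf_2$. If $c_1$ is small, then $Ef(u+V^{1/2}Z)\ge p$ for all $u$. This follows from $f_1$ when $|u|\le T$ and from $f_2$ otherwise.

In $S$, points with label $j$ are wrong, and points with label 1 or $k$ are wrong or idle. On $\mathcal E(\delta)$, therefore,

$$\int_Sf(L)\le\delta+2p(\delta+\eta)\le p|S|/2 .$$

Split $L$ into independent parts corresponding to $F\le F_0$ and $F>F_0$ in (1). Given the first part, the integral has mean at least $p|S|$. The second part has weak variance at most $4\pi/F_0^2$ in $L^2(S)$, by (4) and (5). Apply (3). ∎

For small $\rho$, take the $N=\lfloor1/(12\rho)\rfloor$ circles with radii $\frac12+3\rho,\ldots,\frac12+3N\rho$. Place equally spaced points on each circle, with arc spacing between $\rho/2$ and $\rho$. The discs of radius $\rho$ about these points are *cells*, and the cells of one circle form a *ring*.

A ring has between $\pi/\rho$ and $10/\rho$ cells. Different rings are disjoint, and each point lies in a bounded number of cells. Consecutive cells share at least a third of their area.

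Let $L_Q$ be the mean of $L$ on a cell $Q$, and put $\mathrm{osc}_Q(L)^2=|Q|^{-1}\int_Q(L-L_Q)^2$. The cell is *rough* if $\mathrm{osc}_Q(L)>w/100$. It is *wrong*, or *idle*, if more than a tenth of its area is.

*Lemma 3.* For small $\rho$, a ring with at most $1/(2\Lambda\rho)$ idle cells contains a wrong cell or a rough cell.

*Proof.* Suppose that it contains neither. By Chebyshev's inequality, $|L-L_Q|\le w/20$ on at least $24/25$ of each cell. The means of consecutive cells therefore differ by at most $w/10$.

List the non-idle cells cyclically as $Q_1,Q_2,\ldots$. In $Q_s$, choose a point $x_s$ that is neither wrong nor idle and satisfies $|L(x_s)-L_{Q_s}|\le w/20$. Its label $j_s$ lies in $U$, and $\chi(j_s)=b(x_s)$.

No $j\in U$ lies strictly between $j_s$ and $j_{s+1}$. If one did, $L_{Q_s}$ and $L_{Q_{s+1}}$ would lie on opposite sides of the midpoint of $I_j$, each at distance at least $9w/20$. Some intervening cell would then have its mean within $w/10$ of that midpoint. It would have label $j$ on at least $24/25$ of its area, although all intervening cells are idle.

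Thus $(j_s)$ is a closed walk on the ordered set $U$ that stays put or moves to a neighbour. Define $e(b,b')\in\{-1,0,1\}$ by $e(b,b')\equiv b'-b\pmod 3$. This function is antisymmetric, and the walk crosses each edge equally often in both directions. Hence

$$\sum_se\{b(x_s),b(x_{s+1})\}=0.\tag{7}$$

Now join $x_s$ to $x_{s+1}$ through the centres of their cells and along the circle. This path has length at most $1/(2\Lambda)+3\rho<1/\Lambda$. A continuous real lift of $\omega$ changes along it by less than 1, so its integer part changes by exactly $e\{b(x_s),b(x_{s+1})\}$. Over the whole circuit the lift changes by $\pm3$, contradicting (7). ∎

Define

$$\nu(\rho)=\int\min\{\rho F,(\rho F)^{-2}\}\,\mathrm d\mu(F).$$

*Lemma 4.* There is $c_2>0$ with the following property. Suppose that $\rho$ is small, that $\nu(\rho)\log(1/\rho)\le c_2$, and that $1-R(x)\le c_2$ for $|x|\le2\rho$. Then the probability that at least half of the rings contain a rough cell is at most $\exp[-c/\{\rho\,\nu(\rho)\}]$.

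*Proof.* Fix a family $\mathcal S$ of $N'=\lceil N/2\rceil$ cells from different rings, with union $S$. Let $\mathcal Th=(h-h_Q)_{Q\in\mathcal S}$, normed so that $\|\mathcal Th\|^2=\sum_{Q\in\mathcal S}\mathrm{osc}_Q(h)^2$.

Let $h\in H_F$ with $F>0$. By (4), $\|\mathcal Th\|^2\le4/(\rho F)^2$. When $\rho F\le1$ we need a second bound. Poincaré's inequality gives $\|\mathcal Th\|^2\le C\int_S|\nabla h|^2$. Take a Schwartz function $\psi$ whose Fourier transform equals 1 on the unit disc, and put $\psi_F=F^2\psi(F\cdot)$. Then $\nabla h=\nabla h*\psi_F$, so

$$|\nabla h|^2\le C\,|\nabla h|^2*|\psi_F|.$$

A disc of radius $1/F$ meets at most $C/(\rho F)$ rings, and so meets $S$ in area at most $C\rho/F$. The rapid decay of $\psi$ gives $\sup_y\int_S|\psi_F(x-y)|\,\mathrm dx\le C\rho F$. By (4), $\|\mathcal Th\|^2\le C\rho F$.

Since $\mathcal T$ annihilates constants, (5) shows that $\mathcal TL$ has weak variance at most $C\nu(\rho)$. Also, $E\,\mathrm{osc}_Q(L)^2$ is the average of $1-R(x-y)$ over $Q\times Q$, so $E\|\mathcal TL\|\le(c_2N')^{1/2}$.

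If all cells of $\mathcal S$ are rough, then $\|\mathcal TL\|\ge w\sqrt{N'}/100$. For small $c_2$, inequality (3) bounds the probability of this by $\exp\{-cN/\nu(\rho)\}$. There are at most $(1+10/\rho)^N$ families $\mathcal S$. This factor is absorbed when $c_2$ is small enough. ∎

*Lemma 5.* There is $\eta>0$ such that, for all small $\delta$ and all $R\in\mathcal M$,

$$P\{\mathcal E(\delta)\}\le\exp\{-c\,\delta^{-1}\log(1/\delta)\}.$$

For $R(x)=\exp(-\phi|x|^2)$, the bound $\exp(-c\,\delta^{-4/3})$ holds uniformly in $\phi$.

*Proof.* On $\mathcal E(\delta)$ there are at most $C\delta/\rho^2$ wrong cells and $C\eta/\rho^2$ idle cells. Choose $M$ large and $\eta$ small. For small $\rho\ge M\delta$, at most $N/4$ rings contain a wrong cell, and at most $N/4$ contain more than $1/(2\Lambda\rho)$ idle cells. By lemma 3, at least half of the rings contain a rough cell.

Put $\ell=\log(1/\delta)$, $F_0=\delta^{-3/4}$ and $V=\mu(F_0,\infty)$. If $V\ge20T^2/\ell$, lemma 2 applies with $p\ge c_1\delta^{1/10}$ and gives the bound $\exp(-c\,\delta^{-13/10})$.

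Suppose that $V<20T^2/\ell$. Summing geometric series gives, for every integer $B\ge1$,

$$\sum_{s=1}^B\nu(2^sM\delta)\le CV+2^{B+1}M\delta^{1/4}.$$

Take $B$ to be a large constant. For small $\delta$, some $\rho\in[M\delta,2^BM\delta]$ then has $\nu(\rho)\le c_2/\ell$. Moreover, for $|x|\le2\rho$, we have $1-R(x)\le2V+2\rho^2F_0^2\le c_2$. Lemma 4 gives the first assertion.

For the squared exponential, $\mu$ is the law of $\phi^{1/2}F_1$, where $F_1$ has a fixed distribution with finite mean and unbounded support. If $\phi\ge\delta^{-4/3}$, apply lemma 2 with $F_0=\phi^{1/2}$, for which $p$ is a constant. Otherwise take $\rho=M\delta$. Then $\nu(\rho)\le C\delta^{1/3}$, and $1-R(x)\le C\delta^{2/3}$ for $|x|\le2\rho$. Lemma 4 gives the second assertion. ∎

### A.3. Proof of theorem 1

Let $\Lambda\ge1$ bound the gradient of $\omega(z+r\cdot)$ on the annulus for all small $r$, and take $\eta$ from lemma 5. Let $B_r$ be the disc of radius $r$ about $z$.

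For each degree $s$ there is $C_s\ge1$ with the following property. If a polynomial of degree at most $s$ is bounded by 1 on a subset of $B_r$ of area $\eta r^2/(6k)$, then it is bounded by $C_s$ on $B_r$. Otherwise, after rescaling and normalizing, a limit of counterexamples would be a non-zero polynomial vanishing on a set of positive area.

Put $\varepsilon=\Delta/(9C_s+3)$. Suppose for the moment that

(*) on $B_r$, every $\theta_j^*$ is within $\varepsilon$ of a polynomial of degree at most $s$, and $|\theta_{01}(x)-a_{b(x)}|\le\varepsilon$ almost everywhere.

Condition on the species and on $R$. Put $j$ in $U$, with $\chi(j)=b$, if $|\theta_j^*-a_b|\le\Delta/3$ throughout $B_r$. By the choice of $\varepsilon$, for $j\notin U$ and every $b$, the set $\{x\in B_r:|\theta_j^*(x)-a_b|\le2\varepsilon\}$ has area less than $\eta r^2/(6k)$.

If $d\le\delta$, the set $E=\{|\theta_1-\theta_{01}|>\varepsilon\}$ has area at most $\delta/\varepsilon^2$. Almost every wrong point lies in $E$. Almost every idle point lies in $E$ or in one of the at most $3k$ sets just described.

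Rescale $B_r$ to the unit disc and put $\delta'=\delta/(\varepsilon r)^2$. If $\delta'\le\eta/2$, the event $\mathcal E(\delta')$ occurs for $\gamma_1$. Both $\mathcal M$ and the squared exponential family are closed under dilation, so lemma 5 bounds its probability uniformly in the conditioning.

For constant species, (*) holds with $s=0$ and a fixed small $r$. This gives the bounds on $J$ in parts (a) and (b).

For part (c), fix a small $\kappa>0$ and take $r=\delta^\kappa$ and $s=\lceil2/\kappa\rceil$. By Fernique's theorem, all species have $C^s$-norm at most $1/\delta$, except with probability $\exp(-c\,\delta^{-2})$. Their Taylor remainders on $B_r$ are then at most $Cr^s/\delta\le C\delta$, so (*) holds for small $\delta$. We obtain $J(\delta)\ge c\,\delta^{-(1-2\kappa)}$ in general, and $J(\delta)\ge c\,\delta^{-4(1-2\kappa)/3}$ for the squared exponential family.

Lemma 1 gives all the barriers. ∎

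### A.4. Proof of theorem 2

*Prior mass.* Assign the $k$ labels to the $k$ true values. Choose $u_j\in I_j$ at distance at least $w/2$ from its end points. Fix $i$, and let $u$ equal $u_j$ where $\theta_{0i}$ takes its $j$th value, with $u=0$ outside $D$.

The boundary condition gives $\|u(\cdot+y)-u\|_2^2\le C|y|$. Averaging over $|y|\le1/t$ and using Plancherel's identity, we obtain $\int_{|\xi|>t}|\hat u|^2\le C/t$.

Let $h=u*F^2\psi(F\cdot)$, where $\psi$ is now a Schwartz function with integral 1 and Fourier transform supported in the unit disc. Then $|h-u|\le w/8$ on $D$ outside a set of area $C/F$. By (2), the squared reproducing kernel norm of $h$ is at most

$$Cv_F^{-1}F^{1/2}\int_{|\xi|\le F}|\xi|^{3/2}|\hat u|^2\le CF/v_F\le CF\log F .$$

The non-constant part of $L$ has variance $v_F$, and its increments have standard deviation at most $v_F^{1/2}F|x-y|$. Dudley's inequality bounds its expected supremum norm on $D$ by $C(v_F\log F)^{1/2}=Cc_0^{1/2}$, with an absolute constant $C$. For small $c_0$, therefore, $P(\sup_D|L|\le w/4)\ge c$. The Cameron–Martin inequality gives

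$$P\Big(\sup_D|L-h|\le w/4\Big)\ge\exp(-CF\log F).$$

On this event the labels are correct outside area $C/F$. Require this for all $i$, and require each species to be within $F^{-1/2}$ of its true value. We obtain

$$\Pi\Big(d\le C/F,\ \max_i\|\theta_i\|_\infty\le C\Big)\ge\pi(F)\exp(-CF\log F).\tag{8}$$

Let $\delta_m=(\log m/m)^{1/2}$ in part (a) and $\delta_m=m^{-1/2}\log^3m$ in part (b). Put $K=m\delta_m$. For $F\asymp1/\delta_m$, the right-hand side of (8) is at least $e^{-CK}$. Jensen's and Chebyshev's inequalities, as in lemma 8.1 of Ghosal *et al.* (2000), give a constant $C_1$ such that

$$P_0\Big(\int\mathcal L^\beta\,\mathrm d\Pi\ge e^{-C_1K}\Big)\to1.\tag{9}$$

*Part (a).* Put $d'=\sum_i\int_D\min\{(\theta_i-\theta_{0i})^2,1\}$. For $\beta<1$, direct integration gives $E_0\mathcal L^\beta\le e^{-cmd'}$. By (9), the posterior concentrates on $\{d'\le C\delta_m\}$. On this set, each of the $k$ true values is close to a different species. All species are then bounded, so $d\le Cd'$.

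*Part (b).* Call a set *negligible* if its expected posterior probability tends to zero, and put $C_2=C_1+1$. By (9), a set is negligible if its prior probability is $O(e^{-C_2K})$. It is also negligible if some test with vanishing level has type II error $O(e^{-C_2K})$ on it. In particular, $\{F>Cm^{1/2}\log^{-3}m\}$ is negligible for large $C$.

*Step 1: clustered errors can be detected.* Fix $\kappa>0$ and a family of at most $m$ subsets of $D$, each of area at least $m^{-1}\log^2m$. Consider all disjoint unions $S$ of its members with $|S|\ge M\delta_m$. We claim that, for large $M$, the following event is negligible: for some $i$ and some such $S$, $|\theta_i-\theta_{0i}|\ge\Delta/2$ on a fraction at least $\kappa$ of $S$.

For each $i$ and $S$, consider

$$\sum_{l=1}^m\mathbf 1_S(X_l)\big[\mathbf 1\{|Y_i(X_l)-\theta_{0i}(X_l)|>\sigma\}-P(|Z|>1)\big].$$

Its mean is zero under the truth. It is at least $cm|S|$ under the stated alternative, because $P(|Z+t|>1)$ increases with $|t|$. Its variance is at most $m|S|$. Bernstein's inequality gives a test with both errors at most $e^{-cm|S|}$.

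Reject if any of these tests rejects. The level is at most

$$ne^{-cMK/2}\{1+e^{-(c/2)\log^2m}\}^m\to0,$$

and the type II error is at most $e^{-cMK}$. This proves the claim.

*Step 2: small $F$ is negligible.* Let $F\le m^{1/2}\log^{-10}m$. Use the rings of Section A.2 in a fixed small disc around the junction, with $\rho=M'\delta_m$. Let $U$ contain all labels, and let $\chi(j)$ index the junction value nearest to $\theta_j^*$. There are no idle points. Lemmas 3 and 4 did not use that $\chi$ is onto.

Here $\nu(\rho)\le\rho F\le M'\log^{-7}m$, and $1-R(x)\le2\rho^2F^2$ for $|x|\le2\rho$. By lemma 4, half of the rings have no rough cell, except with prior probability $\exp(-cm^{1/2}\log^4m)$. By lemma 3, each of these rings contains a wrong cell. These cells are disjoint and have total area at least $c\rho$. For large $M'$, step 1 applies with $\kappa=1/10$.

*Step 3: for the remaining $F$, errors are clustered.* Condition on the species and on $F$, where

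$$m^{1/2}\log^{-10}m\le F\le Cm^{1/2}\log^{-3}m .$$

Fix $i$ and represent $\gamma_i$ through $L$. Now let $\chi(j)$ be the true value nearest to $\theta_j^*$, and call $x$ wrong if $\chi\{\gamma_i(x)\}\ne\theta_{0i}(x)$. This means that $L(x)$ lies in a certain union $\mathcal I_x$ of label intervals. Call $x$ *doubtful* if $L(x)\notin\mathcal I_x$ but its distance from $\mathcal I_x$ is less than $\zeta=1/\log m$. Let $A$ and $A'$ be the wrong and doubtful areas.

By (2), $L=L'+W$ with independent terms, where $W$ has constant spectral density $v_F/(4\pi F^2)$ on $[-F/2,F/2]^2$. On any translate of $(2\pi/F)\mathbb Z^2$, the values of $W$ are independent, with variance $\tau^2=v_F/(4\pi)\ge c/\log m$.

Condition on $L'$. A shift by $\zeta$ or $-\zeta$ takes each doubtful value into $\mathcal I_x$. Within $3\tau(\log m)^{1/2}$ of the mean, this shift changes the normal density by a bounded factor. Hence

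$$P(x\text{ doubtful}\mid L')\le CP(x\text{ wrong}\mid L')+2m^{-9/2}.$$

For a small constant $\lambda>0$, it follows that

$$E\{\exp(\lambda\mathbf 1_{x\text{ doubtful}}-\mathbf 1_{x\text{ wrong}})\mid L'\}\le1+m^{-4}.$$

Multiply over the at most $m$ lattice points in $D$, and average over translates using Jensen's inequality. This gives $E\exp\{(F/2\pi)^2(\lambda A'-A)\}\le2$. Thus, except with probability $2e^{-C_2K}$,

$$A'\le C(A+K/F^2).\tag{10}$$

Next, partition $D$ into equal squares with side between $m^{-1/2}\log m$ and twice that. Let $\bar L$ equal the mean of $L$ on each square, and put

$$\Psi=\big\|(|L-\bar L|-\zeta/4)_+\big\|_{L^2(D)}.$$

The standard deviation of $L(x)-\bar L(x)$ is at most $C\log^{-2}m$, so $E\Psi\le1/m$ for large $m$. By Poincaré's inequality, (4) and (5), $L-\bar L$ has weak variance at most $Cm^{-1}\log^2m$. By (3), $\Psi^2\le C\delta_m\log^2m$ except with probability $e^{-C_2K}$.

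Let $\mathcal N$ be the union of $\{|L-\bar L|\ge\zeta/2\}$ and the squares on which $\theta_{0i}$ is not constant. Outside the last exceptional event, $|\mathcal N|\le C\delta_m\log^4m$.

Let $S$ be the union of the squares that contain a wrong point outside $\mathcal N$. Every point of $S\setminus\mathcal N$ is wrong or doubtful, so $|S|\le A+A'+|\mathcal N|$. The wrong area within $S$ is at least $A-|\mathcal N|$.

Put $r_m=m^{-1/2}\log^{23}m$, so that $r_m\ge K/F^2$. If $A\ge r_m$, then (10) gives $A/2\le|S|\le CA$, and a fixed fraction of $S$ is wrong. By step 1, $\{A\ge r_m\}$ is negligible.

*Step 4: the species values.* Suppose that $A<r_m$ for every $i$. Then $\chi$ is onto the $k$ true values, and hence bijective.

Suppose that $|\theta_j^*-a|>r_m^{1/2}$, where $a=\chi(j)$. Choose $i$ such that $G=\{\theta_{0i}=a\}$ has positive area. The label on $G$ is $j$ outside area $r_m$. The variable $\mathbf 1_G(X)\,\mathrm{sign}\{Y_i(X)-a\}$ therefore has mean at least $cr_m^{1/2}$ in absolute value, whereas its mean under the truth is zero.

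Hoeffding's inequality, applied to the finitely many pairs $(i,a)$, gives a test with errors at most $Ce^{-cmr_m}$. Since $mr_m/K\to\infty$, this case is negligible. On the remaining set, $d\le Cr_m$. ∎

### A.5. Proof of theorem 3

If $d\le\delta$ and $\delta$ is small, each $a_b$ is within $\Delta/3$ of a different species. The three labels then match the three sectors outside area $C\delta$. The sectors with labels 1 and 3 share a ray.

Take the segment of this ray at distances $0.1$ to $0.2$ from $z$. Let $S_+$ and $S_-$ be the rectangles of width $\rho$ along its two sides, with $S_+$ in the sector labelled 3. Put

$$\psi=(\mathbf 1_{S_+}-\mathbf 1_{S_-})/|S_+\cup S_-|.$$

For given $(z,\vartheta)$ there are six possible functions $\psi$.

Write $t=t_2=-t_1>0$. At correctly labelled points, $\psi L\ge t|\psi|$. Hence, for any $B>0$,

$$\int\psi L\ge t-C(t+B)\delta/\rho-\int|\psi|\,(|L|-B)_+ .$$

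Take $B=\delta^{-1/3}$ and $\rho=M\delta^{2/3}$, with $M$ so large that the second term is at most $t/2$. The last integral has mean at most $e^{-B^2/2}$. Let $V_\rho(z,\vartheta)$ be the sum of the six variances of $\int\psi L$. Markov's inequality and the normal tail bound give

$$\Pi(d\le\delta)\le C\exp(-\delta^{-2/3}/2)+6\exp\{-t^2/(32V_\rho)\}.\tag{11}$$

We bound $V_\rho$ by Fourier averaging over rigid motions, a device from discrepancy theory (Beck and Chen, 1987). In co-ordinates along and across the ray,

$$|\hat\psi(\xi)|\le C\min(1,|\xi_1|^{-1})\min(1,\rho|\xi_2|).$$

The angular integral of $|\hat\psi|^2$ at radius $F$ is therefore at most $CF^{-1}\min(1,\rho^2F^2)\le C\rho$. Extend $L$ by zero outside $D$ and apply Plancherel's identity in $z$. This gives

$$\iint V_\rho(z,\vartheta)\,\mathrm dz\,\mathrm d\vartheta\le C\rho\,E\int_DL^2=C\rho .$$

By Fatou's lemma, $\liminf V_\rho/\rho<\infty$ along $\delta=2^{-j}$ for almost every $(z,\vartheta)$. For these parameters, (11) gives $\limsup_j2^{-2j/3}J(2^{-j})>0$. Apply lemma 1 with $g(\delta)=\delta^{-2/3}$. ∎

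### A.6. Proof of proposition 1

We use theorem 2.1 of Ghosal and van der Vaart (2001) in the following form. Let $K_m\to\infty$ and $K_m\le K_m'=o(m)$. Suppose that:

(i) the prior gives mass at least $e^{-CK_m}$ to densities whose Kullback–Leibler divergence and second moment of the log-likelihood ratio are at most $K_m/m$;

(ii) outside prior mass $e^{-(C+4)K_m}$, the model has Hellinger entropy $O(K_m')$ at radius $(K_m'/m)^{1/2}$.

Then the squared Hellinger distance contracts at rate $K'_m/m$. Our surfaces are uniformly bounded, so all three discrepancies are comparable with $d$.

Each of the two processes can be written as

$$e^{-|x|^2}\sum_{a,b\ge0}Z_{ab}\Big(\frac{2^{a+b}}{a!\,b!}\Big)^{1/2}x_1^ax_2^b,$$

with independent standard normal $Z_{ab}$. The deterministic coefficients are summable. For large $N$, the terms of degree above $N$ have expected supremum norm at most $e^{-N}$ on $D$. Truncating at degree $C\log m$ and requiring each retained $|Z_{ab}|$ to be at most $c/m$ shows that $L=(L_1,L_2)$ satisfies

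$$P\Big(\sup_D|L|\le1/m\Big)\ge\exp(-C\log^3m).$$

Let $h(x)$ be the rotation through $-\vartheta$ of $(x-z)e^{-|x-z|^2}$. Its components are combinations of derivatives of the covariance kernel, so they lie in the reproducing kernel Hilbert space. If $\sup_D|L-h|\le1/m$, the labels are correct outside area $C/m$. The Cameron–Martin inequality and the prior on the species give $\Pi(d\le C/m)\ge\exp(-C\log^3m)$. This is condition (i), with $K_m=\log^3m$.

Now let $N=\lceil\log^4m\rceil$. By Markov's inequality, two properties hold except with probability $Cme^{-N/2}$. The remainder of $L$ after degree $N$ has supremum norm at most $e^{-N/2}$. Also, the set where $L$ is within $2e^{-N/2}$ of one of the three dividing rays has area at most $1/m$.

Outside that set, the labels are determined by the signs of three polynomials of degree at most $N$. The positivity sets of such polynomials form a Vapnik–Chervonenkis class of dimension $O(N^2)$. Its entropy for the area of the symmetric difference, at radius $1/m$, is $O(N^2\log m)$. Discretizing the three species adds $O(\log m)$. Condition (ii) thus holds with $K_m'=\log^9m$. ∎

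## References

Afkham, B. M., Knudsen, K., Rasmussen, A. K. and Tarvainen, T. (2023) A Bayesian approach for consistent reconstruction of inclusions. arXiv:2308.13673.

Agapiou, S. and Wang, S. (2021) Laplace priors and spatial inhomogeneity in Bayesian inverse problems. arXiv:2112.05679.

Beck, J. and Chen, W. W. L. (1987) *Irregularities of Distribution*. Cambridge: Cambridge University Press.

Beucher, H. and Renard, D. (2016) Truncated Gaussian and derived methods. *C. R. Geosci.*, **348**, 510–519.

Bhattacharya, A., Pati, D. and Yang, Y. (2019) Bayesian fractional posteriors. *Ann. Statist.*, **47**, 39–66.

Castillo, I. (2008) Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Statist.*, **2**, 1281–1299.

Duan, J. A., Guindani, M. and Gelfand, A. E. (2007) Generalized spatial Dirichlet process models. *Biometrika*, **94**, 809–825.

Dunlop, M. M., Iglesias, M. A. and Stuart, A. M. (2017) Hierarchical Bayesian level set inversion. *Statist. Comput.*, **27**, 1555–1584. Remark numbering follows arXiv:1601.03605.

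Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000) Convergence rates of posterior distributions. *Ann. Statist.*, **28**, 500–531.

Ghosal, S. and van der Vaart, A. W. (2001) Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, **29**, 1233–1263.

Giné, E. and Nickl, R. (2016) *Mathematical Foundations of Infinite-dimensional Statistical Models*. Cambridge: Cambridge University Press.

Giordano, M., Ray, K. and Schmidt-Hieber, J. (2022) On the inability of Gaussian process regression to optimally learn compositional functions. *Adv. Neur. Inform. Process. Syst.*, **35**.

Iglesias, M. A., Lu, Y. and Stuart, A. M. (2016) A Bayesian level set method for geometric inverse problems. *Interfaces Free Bound.*, **18**, 181–217.

Li, M. and Ghosal, S. (2017) Bayesian detection of image boundaries. *Ann. Statist.*, **45**, 2190–2217.

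Nguyen, X. and Gelfand, A. E. (2011) The Dirichlet labeling process for clustering functional data. *Statist. Sin.*, **21**, 1249–1289.

Petrone, S., Guindani, M. and Gelfand, A. E. (2009) Hybrid Dirichlet mixture models for functional data. *J. R. Statist. Soc.* B, **71**, 755–782.

Reese, W., Saibaba, A. K. and Lee, J. (2021) Bayesian level set approach for inverse problems with piecewise constant reconstructions. arXiv:2111.15620.

Rodríguez, A., Dunson, D. B. and Gelfand, A. E. (2010) Latent stick-breaking processes. *J. Am. Statist. Ass.*, **105**, 647–659.
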